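\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{A fundamental martingale for the Rosenblatt process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be a Rosenblatt process of index $H\in(\frac12,1)$, observed on $[0,T]$. We prove that all local martingales of the filtration generated by $Z$ are continuous. Up to a constant, each of them is a stochastic integral with respect to a single martingale, the best predictor $\E[Z_T\,|\,Z_s,\ s\le t]$. Consequently the likelihood ratio of any law equivalent to that of $Z$ has the Girsanov form. The proof uses a discrete approximation with binary observations, given which the unobserved noise is a ferromagnet.
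\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60G18, 60G44, 62M20, 82B20.

\section{Introduction}

Long memory is often modelled by a self-similar process with stationary increments. For an index $H\in(\frac12,1)$, the Gaussian model is the fractional Brownian motion (fBm). The simplest non-Gaussian one is the Rosenblatt process $Z$, which has the same covariance and arises in the non-central limit theorem \cite{DM,Ta}.

Likelihood methods for the fBm rest on one structural fact. Its filtration contains a continuous martingale, the \emph{fundamental martingale}, with respect to which all the other martingales are stochastic integrals \cite{MG,NVV}. Girsanov formulas, filters and maximum likelihood estimators are written in terms of it (see e.g.\ \cite{KB}).

No such object has been available for the Rosenblatt process. Bertin, Torres and Tudor \cite{BTT} got around the difficulty by replacing $Z$ with a quadratic random walk. Each step of the walk reveals exactly one new Gaussian variable, so the likelihood factorizes and martingale arguments apply. That structure belongs to the approximating model. It leaves open whether $Z$ itself releases its information continuously, and through a single martingale.

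We show that it does, for every $H\in(\frac12,1)$. Let $\F_t=\sigma(Z_s,\,0\le s\le t)$ and $\widehat Z_t=\E[Z_T|\F_t]$. Every $(\F_t)$-local martingale $M$ is continuous (Theorem \ref{thm1}) and can be written
\begin{equation}\label{rep}
M_t=M_0+\int_0^t h_s\,d\widehat Z_s,\qquad 0\le t\le T,
\end{equation}
with $h$ predictable (Theorem \ref{thm2}). Thus all nonlinear predictors and filters based on $Z$ are driven by $\widehat Z$, and so is the likelihood of every equivalent law. The integrand is not computed explicitly.

It is known that $Z$ is adapted to a Brownian filtration \cite{Tu}, and the existing stochastic calculi for $Z$ \cite{Tu,Ar,CDP} work with that Brownian motion. It is not observed, however, and neither of our conclusions passes to subfiltrations in general. For instance, the sign of a Brownian motion generates a filtration with discontinuous martingales \cite{Em}. The closest result on changes of measure is negative: \v{C}oupek, K\v{r}\'{\i}\v{z} and Maslowski \cite{CKM} proved that adding a linear drift to $Z$ gives a singular law. To our knowledge, neither the continuity of the martingales of $(\F_t)$ nor any finite bound on the number needed to represent them has been published.

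Our starting point is that $Z$ is the integrated Wick square of a Gaussian noise. For a Gaussian free field on a graph, the signs given the squares form an Ising ferromagnet (see \cite{LW}, and \cite{ALS} for a planar continuum counterpart). We construct a discrete model with a similar property whose filtrations converge to $(\F_t)$. This makes available the correlation inequalities of \cite{Gi,FKG,KR,BFS}. Our comparison of nonlinear functions with quadratic ones is an even version of an idea of Newman \cite{Ne}. The proof of continuity combines a cutting argument in the manner of Simon \cite{Si} with a differential inequality of the kind used in percolation \cite{AG}. For (\ref{rep}), we show that after a period in which the noise is very small, the increments of two martingales are almost proportional. We then show that such periods cannot be ignored, by averaging over scales in the spirit of \cite{HS}.

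Section \ref{prelim} fixes the notation and Section \ref{disc} introduces the discrete model. Continuity is proved in Section \ref{cont}. Section \ref{local} studies martingale increments after a quiet period, and Section \ref{main} contains the representation theorem. The discrete model is constructed in the Appendix.

\section{Preliminaries}\label{prelim}

Consider first the Gaussian case. An fBm can be written $\int_0^tK(t,s)\,dw_s$, where $K>0$ and $w$ is a Wiener process with the same filtration. Its predictor is $\int_0^tK(T,s)\,dw_s$, so (\ref{rep}) follows from It\^o's representation theorem. In the Rosenblatt case the Wiener process is a hidden variable, which we now describe.

Put $D=1-H$, $d=H/2$ and $H'=(1+H)/2$. Let $W$ be a two-sided Wiener process. The fractional noise is
\[
\phi(f)=c_H\int_\R\Big(\int_\R f(y)(y-u)_+^{d-1}dy\Big)dW_u,\qquad
\E\,\phi(f)\phi(g)=\iint \frac{f(x)g(y)}{|x-y|^{D}}\,dx\,dy,
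\]
where the second formula fixes $c_H$. It is defined when $f$ has \emph{finite energy}, meaning that the last integral is finite for the pair $|f|,|f|$. Its law is invariant under the \emph{rescalings} $f\mapsto\epsilon^{-H'}f((\cdot-t)/\epsilon)$.

The Wick square $Z(f)$ is the double Wiener integral of $c_H^2\int f(y)(y-u_1)_+^{d-1}(y-u_2)_+^{d-1}dy$. Up to a constant factor, $Z_t=Z(1_{(0,t)})$ is the Rosenblatt process \cite{PT}. If $O$ is a finite union of bounded open intervals, $\F_O$ is generated by the $Z(1_I)$ for intervals $I\subset O$. Thus $\F_t=\F_{(0,t)}$. All $\sigma$-fields are completed.

The variables $\phi(f)$, $f\in C_c(-\infty,t)$, generate the same $\sigma$-field $\W_t$ as the increments of $W$ before $t$. The prediction formula of \cite{GN} states that $\E[\phi(g)|\W_t]=\phi(\pi_tg)$, where
\[
\pi_tg=g1_{(-\infty,t)}+\int_t^\infty g(y)\,p(y-t,\cdot-t)\,dy,\qquad
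p(y,x)=\frac{\sin\pi d}{\pi}\,\frac{y^d|x|^{-d}}{y+|x|}\,1_{x<0}.
\]
We use the profiles
\[
\ell_\delta(x)=\frac{\sqrt\delta\,|x|^{-d}}{\delta+|x|}1_{x<0},\quad
k_\delta(x)=\min\big(|x|^{-H'},\sqrt\delta\,|x|^{-1-d}\big)1_{x<0},\quad
\vartheta_\rho(x)=\frac{\rho^{-H'}}{(1+|x|/\rho)^{1+H}} .
\]
For a bounded interval $U$ we set $g_U=\min(z^{-H'},|U|^{H'}z^{-2H'})$, where $z$ is the distance to $\partial U$. All these functions are integrable, and $\ell_\delta$ and $\vartheta_\rho$ have finite energy. With $\ell=\ell_1$, direct integration gives
\begin{equation}\label{proj}
p(y,\cdot)\asymp\ell\ \text{ for $y$ in a compact subset of }(0,\infty),\qquad
\pi_0\vartheta_1\le C\ell,\qquad \pi_0g_{(0,\delta)}\le Ck_\delta .
\end{equation}

Quadratic variation is denoted by $[M]$. For a continuous martingale with $M_0=0$, Burkholder's inequality \cite{Bu} reads
\begin{equation}\label{burk}
x\,\pr([M]_t^{1/2}>x)\le3\,\E|M_t| .
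\end{equation}

\section{A discrete model and its correlation inequalities}\label{disc}

Fix $\iota\in(0,1)$ and $q$ with $(1+\iota)D<q<\frac12$. Put $x_i=i/N$ and $r=N^{-1-\iota}$. Let $\psi\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,m-1$, where $\iota m\ge31$. Set $\psi_i=r^{-1}\psi((\cdot-x_i)/r)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lattice}
For large $N$ there are a finite interval of integers $\Lambda\supset[-N^2,N^2]$ and a centered vector $(\xi_i)_{i\in\Lambda}$, jointly Gaussian with $W$ on an enlarged space, such that:

(a) $\|\xi_i-\phi(\psi_i)\|_2\le2N^{-5}$ for $|i|\le N^2$.

(b) $\E\xi_i^2\le Cr^{-D}$, and $0\le\E\xi_i\xi_j\le|x_i-x_j|^{-D}$ for $i\ne j$.

(c) The inverse covariance matrix has entries $A_{ij}=-J(i-j)$ for $i\neq j$ and $A_{ii}=\sum_{k\ne0}J(k)$. Here $0\le J(k)\le CN^{-2}|k/N|^{-2H'}$, and $J(k)\ge cN^{-2}$ for $1\le|k|\le N$.
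\end{lemma}

We write $\xi(g)=N^{-1}\sum_ig(x_i)\xi_i$, and likewise for other vectors indexed by $\Lambda$. An interval also denotes the set of sites that it contains.

Let $\mathsf p$ be the distribution function of an even, positive, log-concave density equal to $\frac12$ on $[-\frac12,\frac12]$. Put $X_i=\xi_i^2-\E\xi_i^2$. Using independent uniform variables, draw \emph{labels} $\eta_i\in\{0,1\}$ with success probabilities $\mathsf p(N^{-q}X_i)$. Let $\G_O$ be generated by the labels for which $[x_i-r,x_i+r]\subset O$.

\begin{lemma}\label{conv}
Let $1\le p<\infty$ and $N\to\infty$.

(a) In $L^p$, $\xi(g)\to\phi(g)$ for piecewise continuous $g$ with $|g|\le C(1+|x|)^{-1-d}$, and $N^{-1}\sum_{i\in I}X_i\to Z(1_I)$ for bounded intervals $I$.

(b) If $Y$ is a functional of $W$ and $Y_N\to Y$ in $L^p$, then $\E[Y_N|\G_O]\to\E[Y|\F_O]$ in $L^p$.
\end{lemma}

A \emph{ferromagnet} is a law on $\R^\Lambda$ with density $\mathcal Z^{-1}e^{-z\cdot Az/2}\prod_ia_i(z_i^2)$. Here $A$ is positive definite, the \emph{couplings} $-A_{ij}$, $i\ne j$, are nonnegative, and the $a_i$ are bounded, positive and log-concave. Given any set of labels, $\xi$ is a ferromagnet. We write $\langle\cdot\rangle$ and $\langle\cdot\,;\cdot\rangle$ for the mean and the covariance.

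A function of $z$ is \emph{of positive type} if it is a power series with nonnegative coefficients, and $Q\preceq Q'$ means that $Q'-Q$ is of positive type. A function is \emph{d-convex} (directionally convex) if all its second partial derivatives are nonnegative. The functions below and their derivatives grow at most exponentially.

\begin{lemma}\label{ineq}
Let $Q,Q'$ be of positive type, let $L,L'\succeq0$ be linear forms, and let $\Psi,\Psi'$ be d-convex.

(i) $\langle Q\rangle$ and $\mathcal Z^2\langle Q;Q'\rangle$ are nonnegative, and nonincreasing in the entries of $A$.

(ii) $\langle\cosh L;\Psi\rangle\ge0$ and $\langle LL';\Psi\rangle\ge0$.

(iii) Draw labels from $z$ as above, and let $\G\subset\G'$ be generated by sets of labels. Then $\Cov\big(\E[\Psi|\G'],\E[\Psi'|\G']\,\big|\,\G\big)\ge0$.

(iv) $\langle z_iQ\rangle\le\sum_j\langle z_iz_j\rangle\langle\partial_jQ\rangle$.
\end{lemma}
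\pf Let $z,z'$ be independent copies. Ginibre's inequality \cite{Gi} says that any product of factors $Q(z)\pm Q(z')$, each $Q$ being of positive type, has nonnegative mean. This gives (i), since differentiating the double integral $\mathcal Z^2\langle Q;Q'\rangle$ in $-A_{ij}$ inserts the factor $z_iz_j+z_i'z_j'$.

For (ii), put $u=(z+z')/2$ and $v=(z-z')/2$. Then
\[
\langle\cosh L;\Psi\rangle=2\,\E[\sinh L(u)\sinh L(v)\,\Psi(u+v)].
\]
Given all the $|u_i|$ and $|v_i|$, the signs of $u$ and of $v$ are two independent ferromagnetic Ising models without field. In each of them increasing functions are positively correlated \cite{FKG}. Now $\sinh L(v)$ is centered and increasing, and each $\partial_i\Psi$ is increasing. Hence $u\mapsto\E_v[\sinh L(v)\Psi(u+v)]$ is increasing, and a second application of \cite{FKG} gives the claim. The proof for $LL'$ is the same. Parts (i) and (ii) only use the evenness of the single-site measures, so they also hold conditionally on $|z|=(|z_i|)$.

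For (iii), let $\sigma_i$ be the sign of $z_i$. The derivative of $\E[\Psi\,|\,|z|]$ in $|z_i|$ is
\[
\E\big[\sigma_i\partial_i\Psi\,\big|\,|z|\big]+\sum_{j\ne i}|A_{ij}|\,|z_j|\,\Cov\big(\sigma_i\sigma_j,\Psi\,\big|\,|z|\big),
\]
which is nonnegative by \cite{FKG} and (ii). By (i), the density of $|z|$ is log-supermodular. So is the joint density of $|z|$ and the labels, because $\mathsf p$ is increasing. Log-supermodularity is preserved by conditioning and by taking marginals. Under such a law, increasing functions are positively correlated and have increasing conditional expectations given any set of coordinates \cite{KR}. This proves (iii).

Part (iv) is the Gaussian inequality of \cite{BFS}, whose proof we recall. By the Neumann series there are positive measures $\mu_{ij}$ on $\R_+^\Lambda$ with $\int e^{-b\cdot l}\mu_{ij}(dl)=(A+\mathrm{diag}\,b)^{-1}_{ij}$ for $b\ge0$. Under the Gaussian law with inverse covariance $A$,
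\[
\E[z_iQ\,\Phi(z^2)]=\sum_j\int\E[\partial_jQ\,\Phi(z^2+2l)]\,\mu_{ij}(dl).
\]
For exponential $\Phi$ this is integration by parts, and it follows for bounded $\Phi$ by uniqueness of Laplace transforms. Take $\Phi=\prod a_i$. By log-concavity $R_l=\Phi(z^2+2l)/\Phi(z^2)$ decreases in $|z|$, while $\E[\partial_jQ\,|\,|z|]$ increases by (i). Hence $\langle\partial_jQ\,R_l\rangle\le\langle\partial_jQ\rangle\langle R_l\rangle$. Finally $\int\langle R_l\rangle\mu_{ij}(dl)=\langle z_iz_j\rangle$. \qed

We now return to continuous time. A \emph{test variable} $F$ is a finite sum of terms $\cosh\phi(f)$ with $0\le f\in C_c(\R)$. It is \emph{carried by} any set that contains the supports of these $f$. In the discrete model $F$ denotes the same sum with $\xi$ in place of $\phi$. A functional of $W$ is called d-convex if it is an $L^2$ limit, as $N\to\infty$, of d-convex functions of $\xi$. Examples are $F$, $Z_t$, $\phi(g)\phi(g')$ and $\phi(g)^4$ for $g,g'\ge0$. Lemmas \ref{conv} and \ref{ineq} give three rules.

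\begin{description}
\item[(R1)] For $g_j\ge0$ of finite energy, $\E[\prod_j\phi(g_j)|\F_O]$ and $\Cov(F,\prod_j\phi(g_j)|\F_O)$ are nonnegative. Hence they increase with each $g_j$.
\item[(R2)] If $\Psi,\Psi'$ are d-convex and $O\subset O'$, then $\Cov(\E[\Psi|\F_{O'}],\E[\Psi'|\F_{O'}]\,|\,\F_O)\ge0$ and
\[
0\le\E\big[\Cov(F,\Psi|\F_{O'})\,\big|\,\F_O\big]\le\Cov(F,\Psi|\F_O).
\]
\item[(R3)] For $0\le f\in C_c(\R)$, the maps
\[
\mu_O(g)=\E[\phi(f)\phi(g)|\F_O],\qquad \C_O(g,g')=\Cov(F,\phi(g)\phi(g')|\F_O)
\]
extend continuously to $g,g'\in L^1(\R)$, with values in $L^1(\Omega)$.
\end{description}
To see (R3), note that $\E[\xi(f)\xi_i|\G_O]$ and $\Cov(F,\xi_i\xi_j|\G_O)$ are nonnegative. Their means are at most $\E\,\xi(f)\xi_i$ and $\Cov(F,\xi_i\xi_j)$, which are bounded uniformly in $i,j,N$. The same bounds show that coefficient vectors that are small in $\ell^1$ are negligible as $N\to\infty$. In particular $\xi(g_U\wedge N^{H'})$ may be used to approximate $\mu_O(g_U)$ and $\C_O(g_U,g_U)$.

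\section{Continuity of the martingales}\label{cont}

We first reduce the problem to variables that depend only on the past noise. For $t_0\ge0$ and $Y\in L^2(\W_{t_0})$, put $M^{Y,t_0}_t=\E[Y|\F_{t\vee t_0}]-\E[Y|\F_{t_0}]$.

\begin{lemma}\label{reduce}
Every centered square integrable $(\F_t)$-martingale on $[0,T]$ is an $L^2$ limit of linear combinations of martingales $M^{Y,t_0}$ stopped at deterministic times. It suffices to use $Y=\cosh\phi(f)$ with $0\le f\in C_c(-\infty,t_0)$. The same holds with $\cos$ in place of $\cosh$.
\end{lemma}
\pf By analytic continuation, each of the families $e^{\phi(f)}$ and $e^{i\phi(f)}$, with $f$ as in the statement, is total in $L^2(\W_{t_0})$. Odd functionals of $W$ have zero conditional mean given $Z$. So it is enough to prove the first assertion, and only for $M_t=\E[Y|\F_t]-\E Y$ with $Y=e^{\phi(f)}$ and $0\le f\in C_c(\R)$.

Let $Y_t=\E[Y|\W_t]$. Then $M_{t+\epsilon}-M_t=M^{Y_t,t}_{t+\epsilon}+\E[Y_{t+\epsilon}-Y_t|\F_{t+\epsilon}]$. Along a partition the last terms are orthogonal, so it suffices to show that they are $o(\sqrt\epsilon)$ in $L^2$, uniformly in $t\le T$. Up to such an error, $Y_{t+\epsilon}-Y_t$ is a bounded deterministic multiple of $Y_t(W_{t+\epsilon}-W_t)$.

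Approximate $W_1-W_0$ in $L^2$ by $\phi(f_+)-\phi(f_-)$ with $0\le f_\pm\in C_c(\R)$, and let $L_\pm$ be the images of $\phi(f_\pm)$ under rescaling. The variable $\E[Y_tL_\pm|\F_{t+\epsilon}]$ is nonnegative by (R1). Its mean is at most $C\,\E\,\phi(f)L_\pm\le C\epsilon^{D/2}$, and it is bounded in $L^4$. It therefore tends to zero in $L^2$. \qed

The variable $\phi(1_I)$ has size $|I|^{H'}$. The next lemma gains a power of $|I|$, with a failure probability small enough to treat all locations at once.

\begin{lemma}\label{arm}
Let $0\le f\in C_c(-\infty,t_0)$. There is $c>0$ such that for large $n$, uniformly in $y\ge t_0$ and $O$,
\[
\pr\big(\mu_O(1_{[y-2^{-n},\,y+2^{-n}]})>2^{-n(H'+c)}\big)\le2^{-4n}.
\]
\end{lemma}
\pf By Lemma \ref{conv} we may work in the discrete model, with $N$ large given $n$. Translate so that $y=0$. Put $L=\xi(f)$, $L'=2^{nH'}\xi(1_{[-2^{-n},2^{-n}]})$ and $|x|_*=|x|+2^{-n}$. For $n/2\le k\le n$ and $0\le\beta\le\beta_0\le H/2$ define
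\[
\theta_k^\beta(x)=|x|_*^{-H'}\min\Big(2^k|x|_*,\frac1{2^k|x|_*}\Big)^{H'-\beta},\qquad
V_k^\beta=\xi(\theta_k^\beta),\qquad \Theta_\beta=\int_0^\beta\sum_k(V_k^b)^2\,db .
\]
Lemma \ref{lattice}(b) gives $\E V_j^\beta V_k^\beta\le C2^{-|j-k|D/2}$. Let $\Xi=L^2+L'^2+\sum_k(V_k^{\beta_0})^2$. For a small fixed $\beta_0$ it follows that
\begin{equation}\label{expm}
\E\exp(\beta_0\Xi+\Theta_{\beta_0})\le C^n .
\end{equation}
Let $\langle\cdot\rangle_\beta$ be the law of $\xi$ given $\G_O$, tilted by $e^{\Theta_\beta}$. It is a ferromagnet. If $|x_j|_*/|x_i|_*=e^\Delta\ge1$, then $\sum_k\theta_k^b(x_i)\theta_k^b(x_j)\le C(1+\Delta)e^{b\Delta}|x_j|_*^{-2H'}$. Integrating in $b$, we see that its couplings satisfy
\begin{equation}\label{Jb}
J^\beta_{ij}\le CN^{-2}|x_i-x_j|^{-2H'}e^{\beta\Delta}.
\end{equation}
We drop the index $\beta$ and claim that, for every $K$,
\begin{equation}\label{onescale}
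\langle V_k^2\rangle\le K\quad\Longrightarrow\quad\langle LL'\rangle\le C_K\langle LL';V_k^2\rangle .
\end{equation}

For $\varrho\in[2^{-k},2^{1-k}]$, consider the couplings between $\{|x|\le\varrho\}$, which carries $L'$, and its complement, which carries $L$. Call them short if $|x_i-x_j|\le\kappa2^{-k}$ and long otherwise, where $\kappa\le\frac12$. By (\ref{Jb}), the sum $Q=\sum_{\rm long}J^\beta_{ij}\xi_i\xi_j$ satisfies $Q\preceq C_\kappa V_k^2$. The short couplings are at most $CN^{-2}e_\varrho(x_i)e_\varrho(x_j)$, where
\[
e_\varrho(x)=\big||x|-\varrho\big|^{-H'}\,1\big\{\big||x|-\varrho\big|\le\kappa2^{-k}\big\}.
\]
The average of $e_\varrho$ over $\varrho$ is at most $C\kappa^{D/2}\theta_k$. We can therefore choose $\varrho$ so that
\[
\langle L\xi(e_\varrho)\rangle\le C\kappa^{D/2}\langle LV_k\rangle,\qquad
\langle L'\xi(e_\varrho)\rangle\le C\kappa^{D/2}\langle L'V_k\rangle .
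\]

First decrease the long couplings linearly to zero. By Jensen's inequality, $\mathcal Z$ is divided by at most $e^{\langle Q\rangle}$. By Lemma \ref{ineq}(i), $\langle LL'\rangle$ then drops by at most $e^{2\langle Q\rangle}\langle LL';Q\rangle$. Next decrease the short couplings to zero, after which the mean of $LL'$ vanishes by symmetry. During this second stage Lemma \ref{ineq}(iv) bounds $\langle LL';\xi_i\xi_j\rangle$ by $\langle L\xi_i\rangle\langle L'\xi_j\rangle+\langle L\xi_j\rangle\langle L'\xi_i\rangle$, and these means never exceed their original values. The second drop is thus at most
\[
C\kappa^D\langle LV_k\rangle\langle L'V_k\rangle\le C\kappa^D\langle LL'V_k^2\rangle
\le C\kappa^D\big(\langle LL';V_k^2\rangle+K\langle LL'\rangle\big).
\]
Choosing $\kappa$ with $C\kappa^DK\le\frac12$ proves (\ref{onescale}).

By Jensen's inequality, $\exp(\beta_0\langle\Xi\rangle_{\beta_0})\le\langle\exp(\beta_0\Xi+\Theta_{\beta_0})\rangle_0$. By (\ref{expm}), for $K$ large we have $\langle\Xi\rangle_{\beta_0}\le Kn/4$ outside an event of probability $2^{-4n}$. In that case Lemma \ref{ineq}(i) shows that at least $n/4$ indices $k$ satisfy $\langle(V_k^\beta)^2\rangle_\beta\le K$ for all $\beta\le\beta_0$. Hence
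\[
\frac{d}{d\beta}\langle LL'\rangle_\beta=\sum_k\langle LL';(V_k^\beta)^2\rangle_\beta\ge\frac n{4C_K}\langle LL'\rangle_\beta .
\]
Since $\langle LL'\rangle_{\beta_0}\le Kn$, we obtain $\langle LL'\rangle_0\le Kn\,e^{-\beta_0n/(4C_K)}$. \qed

\begin{theorem}\label{thm1}
Let $H\in(\frac12,1)$. The filtration $(\F_t)$ is right-continuous and all its local martingales are continuous. If $F$ is a test variable carried by $(-\infty,t_0)$, $t_0\ge0$, then $\E[F|\F_t]$ and its quadratic variation are locally H\"older continuous on $[t_0,\infty)$, with a nonrandom exponent.
\end{theorem}
\pf Let $F=\cosh\phi(f)$, $M_t=\E[F|\F_t]$ and $U=(t,t+\epsilon)$ with $t\ge t_0$. In the discrete model put $L=\xi(f)$. Two applications of Lemma \ref{ineq}(iv) give $\langle F;\xi_i\xi_j\rangle\le\langle L\xi_i\rangle\langle L\xi_j\rangle\langle F\rangle$.

The couplings between $U$ and its complement are at most $CN^{-2}g(x_i)g(x_j)$ with $g=g_U\wedge N^{H'}$. Decreasing them to zero therefore lowers $\log\langle F\rangle$ by at most $C\langle L\xi(g)\rangle^2$. The final value does not depend on the labels in $U$. Letting $N\to\infty$,
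\[
|\log M_{t+\epsilon}-\log M_t|\le C\max\big\{\mu_O(g_U)^2:\ O=(0,t)\text{ or }(0,t)\cup U\big\}.
\]
Moreover
\[
g_U\le C\epsilon^{H'/2}\vartheta_{\sqrt\epsilon}(\cdot-t)+C\sum_{y\in\partial U}\ \sum_{2^{-n}\le2\sqrt\epsilon}2^{nH'}1_{[y-2^{-n},\,y+2^{-n}]} .
\]
The first term contributes $O(\epsilon^{H'/2})$ to $\mu_O(g_U)$ in every $L^p$, and Lemma \ref{arm} applies to the others. Thus $\pr(|\log M_{t+\epsilon}-\log M_t|>\epsilon^c)\le C\epsilon^2$ for some $c>0$. The Borel--Cantelli lemma and dyadic chaining give a H\"older version of $M$.

Write $M$ as a time-changed Brownian motion. On a compact set, a Brownian path oscillates by at least $h$ on every interval of small enough length $h$. Hence $[M]$ is H\"older continuous as well.

By Lemma \ref{reduce} and Doob's inequalities, $\E[Y|\F_t]$ has a continuous version for every integrable $Y$. This implies the first assertion. \qed

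\section{Martingale increments after a quiet period}\label{local}

In this section we move the origin of time, so that the observation starts at some $-R<0$. We write $\F_t$ and $\C_t$ for $\F_{(-R,t)}$ and $\C_{(-R,t)}$. The test variable $F$ is carried by $(-\infty,0)$, and $M_t=\E[F|\F_t]$. \emph{No constant depends on $R$ or $F$.}

Put $V=\phi(1_{(1,2)})$. Conditioning on $\W_0$ and using (\ref{proj}) and (R1), we get
\begin{equation}\label{V}
\Cov(F,V^2|\F_0)\asymp\C_0(\ell,\ell),\qquad
\Cov(F,V^4|\F_0)\asymp\Cov\big(F,\phi(\ell)^4+\phi(\ell)^2\,\big|\,\F_0\big).
\end{equation}
For $\rho\le\frac13$ and $\lambda\ge0$ let
\[
U=(0,3\rho),\qquad B=(\rho,2\rho),\qquad w=\frac{e^{-\lambda Z(1_B)/2}}{\E e^{-\lambda Z(1_B)/2}},\qquad \bar w=\E[w|\F_0].
\]
For large $\lambda$, the observable weight $w$ makes the noise small on $B$.

\begin{lemma}\label{incr}
There is $\tau_0>0$ with the following property. Let $O\cap U=\emptyset$, $\E_O=\E[\,\cdot\,|\F_O]$ and $v=e^{-\tau V^2}$ with $0\le\tau\le\tau_0$. Then
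\begin{equation}\label{wbar}
\exp\big(-C\,\E_O\phi(\vartheta_\rho)^2\big)\le\E_Ow\le C,
\end{equation}
and for every $\F_{O\cup U}$-measurable $G$ with $|G|\le1$,
\begin{equation}\label{star}
\big|\E_O[v]\,\E_O[vFwG]-\E_O[vF]\,\E_O[vwG]\big|\le C\,\C_O(g_U,g_U).
\end{equation}
The constant $C$ does not depend on $\rho$, $\lambda$ or $\tau$. In particular, taking $\lambda=\tau=0$,
\begin{equation}\label{erase}
\E_O\big|\E_{O\cup U}F-\E_OF\big|\le C\,\C_O(g_U,g_U).
\end{equation}
\end{lemma}
\pf Define $w_N$ and $v_N$ as $w$ and $v$, using $N^{-1}\sum_BX_i$ and $\xi(1_{(1,2)})$. They converge in every $L^p$, because a centered nonnegative Gaussian quadratic form $Q$ satisfies $\E e^{-Q}\le e^{\E Q^2/2}$. Put $h=\E[\xi|\xi_{U^c}]$. Its coordinates are linear forms of positive type, and $Ah=0$ on $U$.

Let $\chi$ be the piecewise linear function equal to $1$ on $B$ and to $0$ off $U$. Set $b=A_{UU}^{1/2}(\chi h)$. Then
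\[
|b|^2=\tfrac12\sum_{i\ne j}J(i-j)\big(\chi(x_i)-\chi(x_j)\big)^2h_ih_j\preceq C\,h(\vartheta_\rho)^2 .
\]
Write $\xi_U=h_U+A_{UU}^{-1/2}\zeta$, with $\zeta$ standard Gaussian. The weight $w_N$ is proportional to $\exp(-\frac12(\zeta+b)\cdot\mathsf T(\zeta+b))$ for a nonnegative definite $\mathsf T$. With $\mathsf S=\mathsf T(1+\mathsf T)^{-1}$,
\begin{equation}\label{cN}
\E[w_N|\xi_{U^c}]=c_Ne^{-b\cdot\mathsf Sb/2},\qquad 1\le c_N\le e^{\E|b|^2/2}\le C .
\end{equation}
This and Jensen's inequality give (\ref{wbar}). Under the tilted conditional law, $\zeta$ has mean $-\mathsf Sb$ and covariance $1-\mathsf S$. Since $|\mathsf Sb|^2\le b\cdot\mathsf Sb$, we have $\E[w_N(e\cdot\zeta)^2|\xi_{U^c}]\le C$ for all unit vectors $e$.

Let $G_N=\E[G|\G_{O\cup U}]$ and fix the labels in $O$. Averaging $w_NG_N$ over $\xi_U$ and the labels in $U$ defines a function $\Psi(\xi_{U^c})$. For $i\notin U$ put $Y_i=\sum_{u\in U}J(i-u)(\xi_u-h_u)$ and $\sigma_i=\|Y_i\|_2$. Differentiating the Gaussian density inserts the factor $Y_iY_j-\E Y_iY_j$ in this average, so $|\partial_i\partial_j\Psi|\le C\sigma_i\sigma_j$. Hence $C(\sum\sigma_i\xi_i)^2\pm\Psi$ are d-convex.

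By Lemma \ref{lattice}(c), for small $\tau_0$ the tilt by $v_N$ increases $A$ and leaves the couplings nonnegative. Apply Lemma \ref{ineq}(ii) to the tilted law, and then Lemma \ref{ineq}(i). The discrete version of the left side of (\ref{star}) is thus at most $C\,\Cov(F,(\sum\sigma_i\xi_i)^2|\G_O)$.

Finally, $\sigma_i\le\|\sum_{u\in U}J(i-u)\xi_u\|_2$. By Lemma \ref{lattice}(b,c),
\[
\sigma_i\le CN^{-1}(g_U\wedge N^{H'})(x_i)+CN^{-D}r^{-D/2}\,n_i^{-1/2-H},
\]
where $n_i\ge1$ is the lattice distance from $i$ to $U$. As $H>\frac12$ and $\iota<1$, the last terms have a sum tending to zero. We conclude by (R3). \qed

The next lemma says that, under the weight $w$, the part of a profile lying in $B$ does not count.

\begin{lemma}\label{quiet}
Let $s=2\rho$. Let $g_1,g_2\ge0$ be integrable, continuous on $(-\infty,s)$ and zero after $s$. Assume $g_j\le\sigma_j(1+|x|)^{-1-d}$ on $(-\infty,\rho]$, with $\sigma_j>0$. If $\lambda$ exceeds a number depending only on $\rho$, the $g_j$ and the $\sigma_j$, then
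\[
\bar w\,\E[w\,\C_s(g_1,g_2)|\F_0]\le C_\rho\,\sigma_1\sigma_2\,\Cov(F,V^2|\F_0).
\]
If $g_1$ has finite energy, then also
\begin{align*}
\bar w\,\E\big[w\,\Cov(F,\phi(g_1)^4|\F_s)\big|\F_0\big]&\le C_\rho\,\sigma_1^4\,\Cov(F,V^4|\F_0),\\
\E[w\,\phi(g_1)^4|\F_0]&\le C_\rho\,\sigma_1^4\,\E[V^4|\F_0].
\end{align*}
\end{lemma}
\pf A tilde refers to the measure $w_N\pr$, under which $A$ becomes $\tilde A=A+\frac\lambda N\,\mathrm{diag}(1_B)$. Entrywise, $0\le\tilde A_{UU}^{-1}\le A_{UU}^{-1}$. Hence $\tilde h=\tilde\E[\xi|\xi_{U^c}]$ satisfies $0\preceq\tilde h_i\preceq h_i$.

We have $\tilde A\tilde h=0$ on $U$. Take the scalar product with $\chi$, and note that $|A\chi|\le C_\rho N^{-1}\vartheta_1$ because $H<1$. This gives $\lambda\tilde h(1_B)\preceq C_\rho h(\vartheta_1)$. For $a>0$ put
\[
\check g_j=g_j1_{B^c}+(g_j-a)_+1_B+C_\rho a\lambda^{-1}\vartheta_1,\qquad\text{so that}\quad \tilde h(g_j)\preceq h(\check g_j).
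\]
Choose $a$ large and then $\lambda$ large. By (\ref{proj}), $\pi_0\check g_j\le C_\rho\sigma_j\ell$. The tilted variance of $\xi(1_B)$ is at most $1/\lambda$. So in the finite energy case we may also assume that the variance of $\phi(\check g_1)$, and the tilted variance of $\xi(g_1)$, are at most $C_\rho\sigma_1^2$. Here, when letting $N\to\infty$, we first replace $g_j$ by a smaller continuous function of compact support. Monotone convergence removes this restriction.

Let $Q$ be $\xi(g_1)\xi(g_2)$ or $\xi(g_1)^4$, and let $\tilde Q=\tilde\E[Q|\xi_{U^c}]$. By Lemma \ref{ineq}(iii),
\[
\tilde\E\big[\widetilde{\Cov}(F,Q|\G_s)\big|\G_0\big]\le\widetilde{\Cov}(F,\tilde Q|\G_0).
\]
Under either measure, the inverse covariance of $\xi_{U^c}$ is a Schur complement with nonpositive off-diagonal entries. It is entrywise larger under the tilted one. By Lemma \ref{ineq}(i) and (\ref{cN}),
\[
\E[w_N|\G_0]^2\,\widetilde{\Cov}(F,\tilde Q|\G_0)\le c_N^2\,\Cov(F,\tilde Q|\G_0).
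\]
Up to an additive constant, $\tilde Q$ is $\tilde h(g_1)\tilde h(g_2)$ or $\tilde h(g_1)^4+6\tilde\sigma^2\tilde h(g_1)^2$, where $\tilde\sigma^2\le C_\rho\sigma_1^2$. Replace $\tilde h(g_j)$ by $\xi(\check g_j)$, which increases the right side.

Since $w$ is $\F_s$-measurable, $\widetilde{\Cov}(\,\cdot\,|\G_s)$ converges in probability to the untilted $\Cov(\,\cdot\,|\F_s)$. Fatou's lemma, conditioning on $\W_0$ and (\ref{V}) now give the first two bounds. The third follows in the same way from $\E[w_NQ|\xi_{U^c}]\le C\tilde Q$. \qed

We next expand an increment of $M$. The leading term involves one random variable $X$, which is the same for all test variables. For $x<0$ put $\ell_\delta^\flat(x)=\ell_\delta(x)\,\delta/(\delta+|x|)$.

\begin{lemma}\label{rankone}
Let $\delta>0$ and $0<\kappa<\frac12$. There is a random variable $X$, not depending on $F$, such that with $S=\C_0(\ell_\delta,\ell_\delta)$,
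\begin{multline*}
\E\big[|M_\delta-M_0-SX|\,\big|\F_0\big]\le C\,\C_0(k_{\kappa\delta},k_{\kappa\delta})\\
+C_\kappa\Big(\C_0(\ell_\delta,\ell^\flat_\delta)+\Cov(F,\phi(\ell_\delta)^4|\F_0)+S\,\E[\phi(\ell_\delta)^2|\F_0]\Big).
\end{multline*}
On the event $\{\E[\phi(\ell_\delta)^4|\F_0]\le1\}$ we have $\pr(|X|\ge c_0|\F_0)\ge c_0$, where $c_0>0$ depends only on $H$.
\end{lemma}
\pf By rescaling, take $\delta=1$. Let $\F'=\F_{(-R,0)\cup(\kappa,1)}$. By (\ref{erase}) with $U=(0,\kappa)$, (R2) and (\ref{proj}), replacing $M_1$ by $\E[F|\F']$ costs at most $C\,\C_0(k_\kappa,k_\kappa)$.

The past enters the noise on $(\kappa,1)$ through the kernel
\[
p(y,x)=\frac{\sin\pi d}\pi\,y^d\,\ell(x)\Big(1+\frac{1-y}{y+|x|}\Big).
\]
Multiply the second summand by a smooth cutoff in $y$ that vanishes near $0$ and equals $1$ on $[\kappa,1]$. Solving Abel's equation, we obtain for $y\in(\kappa,1)$
\[
p(y,x)=c_H\int_0^y(y-u)^{d-1}\beta_u(x)\,du,\qquad|\beta_u-c_1\ell|\le C_\kappa\ell_1^\flat ,
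\]
where $c_1>0$ depends only on $H$. Put $b(u)=\phi(\beta_u)$, a random element of $L^2(0,1)$. The noise on $(\kappa,1)$ is then a function of $dW_u+b(u)\,du$, $0\le u\le1$.

Let $G$ be $\F_{(\kappa,1)}$-measurable with $|G|\le1$. By the Cameron--Martin formula, $\E[G|\W_0]=\Phi(b)$, where the derivatives of $\Phi$ up to order four are bounded by absolute constants. Also $\Phi$ is even. Write
\[
\Phi(b)=\Phi(0)+\tfrac12\Phi''(0)(b,b)+\mathcal R(b),\qquad\|\mathcal R''(b)\|\le C|b|^2 .
\]
By (R1), the conditional covariance of $F$ with the quadratic term equals $\frac12c_1^2\,\Phi''(0)(1,1)\,S$, up to an error $C_\kappa\C_0(\ell,\ell_1^\flat)$.

Let $\ell'=C_\kappa\ell\ge2|\beta_u|$. As a function of the noise, $\mathcal R(b)$ has second derivative kernel bounded by $C\ell'(x)\ell'(x')\int_0^1\phi(\beta_u)^2du$. Since $\phi(\beta_u)^2\le2\phi(\ell')^2+2\phi(\ell'+\beta_u)^2$, both variables
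\[
C\phi(\ell')^4+C\int_0^1\phi(\ell'+\beta_u)^4du\ \pm\ \mathcal R(b)
\]
are d-convex. (To approximate them, cut off in $x$ and replace $\phi$ by $\xi$.) By (R1) and (R2), $|\Cov(F,\mathcal R(b)|\F_0)|\le C_\kappa\Cov(F,\phi(\ell)^4|\F_0)$.

Define $X=\frac12c_1^2\,\E[(W_1-W_0)^2-1|\F']$. Then
\[
\E[XG|\F_0]=\tfrac12c_1^2\,\E[\Phi''(b)(1,1)|\F_0]=\tfrac12c_1^2\,\Phi''(0)(1,1)+O_\kappa\big(\E[\phi(\ell)^2|\F_0]\big).
\]
We have thus bounded $\E[(\E[F|\F']-M_0-SX)G|\F_0]$ as required. Taking the essential supremum over $G$ proves the first claim.

For the second, let $Y=Z(1_{(1/2,1)})$. Then $\E[XY|\F_0]$ is a positive constant depending only on $H$. Moreover $\E[Y^2|\F_0]\le C+C\,\E[\phi(\ell)^4|\F_0]$ and $\E[X^4|\F_0]\le C$. The Cauchy--Schwarz and Paley--Zygmund inequalities conclude the proof. \qed

Now let $F=F_1+F_2$ be a sum of two test variables. Put $M^j_t=\E[F_j|\F_t]$ and $\m=d[M^1]+d[M^2]$. Suppose that $\Sigma$ is a predictable set on which
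\begin{equation}\label{rank2}
\text{the smallest eigenvalue of }\big(d[M^i,M^j]/d\m\big)_{i,j=1,2}\text{ is at least }\gamma>0 .
\end{equation}
Let $k_*(x)=\min(|x|^{-H'-D/4},|x|^{-1-d})1_{x<0}$. This function is integrable, and $k_\rho\le\rho^{D/4}k_*$ for $\rho\le1$. Define
\begin{equation}\label{four}
\begin{aligned}
\I&=\Cov(F,V^2|\F_0),&\N&=\C_0(k_*,k_*)+\Cov(F,V^4|\F_0),\\
\mathcal D&=\E\big[\m([0,1]\setminus\Sigma)\big|\F_0\big],\qquad&
\mathcal E&=\E\Big[V^4+\sum_{j\ge1}j^{-2}\phi(\vartheta_{2^{-j}})^8\Big|\F_0\Big].
\end{aligned}
\end{equation}

\begin{prop}\label{loc}
For all $K\ge1$ and $\gamma>0$ there is $\zeta>0$ such that the event
\[
\{\I>0,\ \ \N\le K\I,\ \ \mathcal E\le K,\ \ \mathcal D\le\zeta\I^2\}
\]
has probability zero.
\end{prop}
\pf We argue on this event, under the conditional law $\tilde\E=\E[w\,\cdot\,|\F_0]/\bar w$. Let $s=2\rho$. Conditional laws given $\F_s$ are unchanged by the tilt. We choose $\rho,\kappa,\delta,\lambda,\zeta$ in this order.

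\emph{Step 1: the covariance with $V^2$ survives until time $s$.}
Let $\tau=\tau_0\wedge K^{-1}$, $v=e^{-\tau V^2}$, $v_t=\E[v|\F_t]$ and $M'_t=\E[vF|\F_t]/v_t$. The second derivative of $-e^{-\tau x^2}$ lies between $2\tau-6\tau^2x^2$ and $2\tau$. Since $v_t(M_t-M_t')=-\Cov(F,v|\F_t)$, rule (R2) gives
\begin{equation}\label{diff}
M_0-M'_0\ge\tau\I/2,\qquad \tau\,\Cov(F,V^2|\F_s)\ge v_s(M_s-M'_s).
\end{equation}
Take $\rho=2^{-j}$. By (\ref{wbar}), $\bar w\ge e^{-C_K\sqrt j}$. Apply (\ref{star}) without and with the factor $v$, and use (\ref{proj}). This gives
\[
\tilde\E|M_s-M_0|+v_0\,\tilde\E\big[v_s|M'_s-M'_0|\big]\le CKe^{C_K\sqrt j}\,2^{-jD/2}\,\I .
\]
Also $v_t\ge\exp(-\E[V^2|\F_t])$, and $\tilde\E V^2\le\E[V^2|\F_0]\le K$ by Lemma \ref{ineq}(i). So $v_0$ is bounded below, and so is $v_s$ with $\tilde\pr$-probability $\frac78$. Fix $j$ large, depending only on $K$. By (\ref{diff}), for every $\lambda$,
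\begin{equation}\label{survive}
\tilde\pr\big(\Cov(F,V^2|\F_s)\ge c_K\I\big)\ge\tfrac34 .
\end{equation}

\emph{Step 2: the next increments are almost proportional.}
Let $\delta\le\frac13$. Apply Lemma \ref{rankone} to $F_1$ and $F_2$ at time $s$, with all profiles translated by $s$. We get coefficients $S_1,S_2\ge0$, and we put $S=S_1+S_2$. Since $\pi_s1_{(1,2)}\le C\delta^{-1/2}\ell_\delta(\cdot-s)$, the event in (\ref{survive}) implies $S\ge c_K\delta\I$.

The translates of $k_{\kappa\delta}$, $\ell_\delta$ and $\ell_\delta^\flat$ satisfy the assumption of Lemma \ref{quiet}, with $\sigma$ equal to $C_\rho\sqrt{\kappa\delta}$, $C_\rho\sqrt\delta$ and $C_\rho\delta^{3/2}$ respectively. For large $\lambda$, the first three error terms in Lemma \ref{rankone} therefore have total $\tilde\E$-mean at most $C_K(\kappa\delta+C_\kappa\delta^2)\I$. Moreover $\tilde\E\,\phi(\ell_\delta(\cdot-s))^4\le C_K\delta^2$.

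Given $\varepsilon\in(0,1)$, we can thus choose $\kappa$, then $\delta$, then $\lambda$, so that with $\tilde\pr$-probability at least $\frac12$,
\begin{equation}\label{good}
S\ge c_K\delta\I,\quad
\E\big[|M^j_{s+\delta}-M^j_s-S_jX|\,\big|\F_s\big]\le\varepsilon S\ \ (j=1,2),\quad
\pr(|X|\ge c_0|\F_s)\ge c_0 .
\end{equation}
By (\ref{wbar}) for $2\lambda$, $\E[w^2|\F_0]\le C_{\rho,\lambda}$. By the Markov and Cauchy--Schwarz inequalities, if $\zeta$ is small enough then with positive probability (\ref{good}) holds together with
\[
\E\big[\m([0,1]\setminus\Sigma)\big|\F_s\big]\le\varepsilon^2S^2 .
\]

\emph{Step 3: contradiction.}
Work on the last event, conditionally on $\F_s$. Let $(u_1,u_2)$ be a unit vector orthogonal to $(S_1,S_2)$. The increment of $u_1M^1+u_2M^2$ over $[s,s+\delta]$ has mean absolute value at most $2\varepsilon S$. By (\ref{burk}), its quadratic variation exceeds $\varepsilon S^2$ with probability at most $6\sqrt\varepsilon$. By (\ref{rank2}), $\m[s,s+\delta]\le2\varepsilon S^2/\gamma$ outside an event of probability $7\sqrt\varepsilon$. Stopping when $\m$ reaches this level, we get
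\[
\pr\big(|M_{s+\delta}-M_s|\ge c_0S/2\,\big|\F_s\big)\le7\sqrt\varepsilon+16\varepsilon/(\gamma c_0^2).
\]
But by (\ref{good}) this probability is at least $c_0-4\varepsilon/c_0$. The two bounds are incompatible for small $\varepsilon$. \qed

\section{The representation theorem}\label{main}

We return to the original time axis. The measure $\m$ may charge only atypical times, so we must show that the conditions of Proposition \ref{loc} are met near the times that it does charge.

\begin{prop}\label{gram}
Let $F_1,F_2$ be test variables carried by $(-\infty,t_0)$, $t_0\ge0$. Almost surely, the matrix $(d[M^i,M^j]/d\m)$ is singular $\m$-almost everywhere on $(t_0,\infty)$.
\end{prop}
\pf Otherwise (\ref{rank2}) holds on a predictable set $\Sigma$ with $\E\m(\Sigma)>0$, whose times lie in a compact subset of $(t_0,\infty)$. Let $\nu$ be the probability measure proportional to $\pr(d\omega)1_\Sigma\,\m(dy)$.

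Fix a large integer $b$, and put
\[
\epsilon_k=b^{-k},\qquad s_k=\epsilon_k(\lfloor y/\epsilon_k\rfloor-1),\qquad m_k=\m[s_k,y].
\]
We only consider $k$ so large that $s_k>t_0$. The point $s_{k+1}$ determines $s_k$, and $\epsilon_k/2\le s_{k+1}-s_k\le2\epsilon_k$. Let $V_k,\I_k,\N_k,\mathcal D_k,\mathcal E_k$ be $V$ and the quantities (\ref{four}) after the rescaling that maps $[0,1]$ onto $[s_k,s_k+\epsilon_k]$. Define $\mathcal J_k$ in the same way from $\C_0(k_1,k_1)$. We write $\E_k=\E[\,\cdot\,|\F_{s_k}]$, computed with $y$ fixed.

The \emph{density} of a sequence of events $E_k$ is $\limsup_n n^{-1}\sum_{k\le n}\nu(E_k)$. Write $Y_k\lesssim Y'_k$ if the density of $\{Y_k>KY'_k\}$ tends to zero as $K\to\infty$. This relation is transitive. We use two principles.

(P1) Let $Y_k\ge0$ be integrable and $\F_{s_{k+1}}$-measurable, and let it depend on $y$ only through $s_{k+1}$. For fixed $y$, the product $\prod_{k\le n}\frac12(1+Y_k/\E_kY_k)$ has mean at most one. There are only $O(b^n)$ values of $s_{n+1}$. By the Borel--Cantelli lemma, almost surely
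\begin{equation}\label{LD}
\sum_{k\le n}\log(1+Y_k/\E_kY_k)\le Cn\qquad\text{for all $y$ and all large $n$.}
\end{equation}
In particular $Y_k\lesssim\E_kY_k$.

(P2) We have $\m\{y\ge t:\m[t,y]<x\}\le x$. Hence, for any random variables $Y(t)\ge0$,
\[
\nu\big(Y(s_k)>Km_k\big)\le\frac CK\sum_{t\in\epsilon_k\mathbb Z}\E Y(t).
\]

\emph{A lower bound for $\mathcal J_k$.}
By (P2), $\nu(m_k>Km_{k+1})\le C/K$. So the nonnegative variables $\log(m_k/m_{k+1})$ are uniformly integrable. By Theorem \ref{thm1}, $m_n$ decays exponentially with a nonrandom rate. By Fatou's lemma, the averages over $k\le n$ of the means of these variables stay bounded away from zero. Hence, for some $c>0$, the events $E_k=\{m_k\ge(1+c)m_{k+1}\}$ have positive density.

On $E_k$ we have $m_k\le C\m[s_k,s_{k+1}]$. By (\ref{erase}), (\ref{proj}) and (\ref{burk}), $\E_k\,\m[s_k,s_{k+1}]^{1/4}\le C\mathcal J_k^{1/2}$. Thus (P1) gives
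\begin{equation}\label{low}
1_{E_k}\sqrt{m_k}\lesssim\mathcal J_k .
\end{equation}

\emph{An upper bound for $\mathcal E_k$.}
Let $e_k=\E_k\cosh V_k$. By (\ref{proj}), the prediction kernel of $V_{k+1}$ at time $s_k$ is at most $Cb^{-D/2}$ times that of $V_k$. For large $b$, (R1) and Jensen's inequality give $\E_ke_{k+1}\le C\sqrt{e_k}$. By (\ref{LD}), $\sum_{k\le n}\log e_k\le Cn$ for large $n$, so $e_k\lesssim1$. In the same way $\E_k\mathcal E_{k+1}\le C\,\E_kV_k^8\le Ce_k$. Therefore $\mathcal E_k\lesssim1$.

\emph{An upper bound for $\N_k$.}
By (R2), (\ref{proj}) and (\ref{V}), $\E_k\N_{k+1}\le C\,\Cov(F,V_k^4|\F_{s_k})$. To bound this covariance, rescale as in Section \ref{local}. Put $h(y)=\phi(p(y,\cdot))$ and $Y=Z(1_{(1,2)})+\E\int_1^2h^2$. Then
\[
\E[Y|\W_0]=\int_1^2h^2,\qquad
\E[Y^2|\W_0]=\Big(\int_1^2h^2\Big)^2+4\int_1^2\!\!\int_1^2\Gamma_0(y,y')h(y)h(y')\,dy\,dy'+\text{const},
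\]
where $\Gamma_0\ge0$ is the conditional covariance kernel of the noise given $\W_0$. By (R1) and (\ref{V}), $\Cov(F,V^4|\F_0)\le C\,\Cov(F,Y+Y^2|\F_0)$. Since $Y$ is $\F_2$-measurable, $F$ may be replaced by $M_2-M_0$ on the right. Also $\E[(Y+Y^2)^2|\F_0]\le C\,\E[V^8|\F_0]$. By the Cauchy--Schwarz inequality,
\[
\Cov(F,V_k^4|\F_{s_k})^2\le Ce_k\,\E_k\,\m[s_k,s_k+2\epsilon_k]\lesssim m_k\lesssim m_{k+1},
\]
where we used (P2). With (P1) this gives $\N_k\lesssim\sqrt{m_k}$.

\emph{Comparison with $\I_k$.}
We have $k_1\le k_*$, the ratio $k_1/k_*$ tends to zero at the origin, and $k_1\le C\ell$ away from the origin. So $\mathcal J_k\le\varepsilon\N_k+C_\varepsilon\I_k$ for every $\varepsilon>0$. Combining this with (\ref{low}) and the two upper bounds, we find $K$ such that the events
\begin{equation}\label{pos}
\{0<\sqrt{m_k}\le K\I_k,\ \ \N_k\le K\I_k,\ \ \mathcal E_k\le K\}
\end{equation}
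have positive density.

\emph{The term $\mathcal D_k$.}
Choose an elementary predictable set $\Sigma'$ with $\E\m(\Sigma\triangle\Sigma')\le\varepsilon$. As $\m$ has no atoms, $\limsup_k\nu(s_k\notin\Sigma')\le C\varepsilon$. For the same reason,
\[
\limsup_k\sum_{t\in\epsilon_k\mathbb Z}\E\big[1_{t\in\Sigma'}\,\m([t,t+\epsilon_k]\setminus\Sigma)\big]\le\varepsilon .
\]
Since $\varepsilon$ is arbitrary, (P2) shows that $\mathcal D_k/m_k\to0$ in $\nu$-probability.

Together with (\ref{pos}), this produces a scale $k$ and a value of $s_k$ for which the event of Proposition \ref{loc} has positive $\pr$-probability. This is a contradiction. \qed

\begin{theorem}\label{thm2}
Let $H\in(\frac12,1)$, $T>0$ and $\widehat Z_t=\E[Z_T|\F_t]$. For every $(\F_t)$-local martingale $M$ on $[0,T]$ there is a predictable $h$, with $\int_0^Th^2d[\widehat Z]<\infty$ almost surely, such that $M=M_0+\int_0^\cdot h\,d\widehat Z$.
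\end{theorem}
\pf Consider finitely many of the martingales $M^{Y,t_0}$ with $Y=\cosh\phi(f)$. By Proposition \ref{gram}, all $2\times2$ principal minors of their matrix of bracket densities vanish. This nonnegative definite matrix thus has rank at most one. By Lemma \ref{reduce}, the same holds for any two square integrable martingales. So if $M=\int h\,d\widehat Z+M^\perp$ is the orthogonal decomposition of a centered one, the measures $d[M^\perp]$ and $d[\widehat Z]$ are mutually singular.

Now take $M=M^{Y,t_0}$ with $Y=\cos\phi(f)$ and $0\le f\in C_c(-\infty,t_0)$. Let $t_0\le s<t\le T'<T$. Up to an additive constant, $\widehat Z_t=\E[\Psi|\F_t]$, where
\[
\Psi=Z_t+\int_0^{T-t}\phi\big(p(y,\cdot-t)\big)^2dy .
\]
The kernel of the last quadratic form dominates a positive multiple of $f\otimes f$, uniformly in $t\le T'$. So $C\Psi+Y$ and $C\Psi-Y$ are d-convex, for a constant $C$ depending on $f$, $t_0$, $T'$ and $T$. By (R2),
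\[
\mathrm{Var}(M_t|\F_s)\le C^2\,\mathrm{Var}(\widehat Z_t|\F_s).
\]
Hence $d[M]$ is absolutely continuous with respect to $d[\widehat Z]$ on $[0,T]$. Since $d[M^\perp]\le d[M]$, we get $M^\perp=0$.

By Lemma \ref{reduce}, every centered square integrable martingale is an integral with respect to $\widehat Z$. The general case follows from Theorem \ref{thm1} by localization. \qed

\begin{corollary}
If $\mathbb Q$ is a probability equivalent to $\pr$ on $\F_T$, there is a predictable $h$ such that
\[
\frac{d\mathbb Q}{d\pr}\Big|_{\F_t}=\exp\Big(\int_0^th_s\,d\widehat Z_s-\frac12\int_0^th_s^2\,d[\widehat Z]_s\Big),\qquad t\le T.
\]
Under $\mathbb Q$, the process $\widehat Z-\int_0^\cdot h\,d[\widehat Z]$ is a local martingale. In particular $\pr$ is the only law in its equivalence class on $\F_T$ under which $\widehat Z$ is a local martingale.
\end{corollary}
\pf The density process is a strictly positive continuous martingale. Apply Theorem \ref{thm2} to its stochastic logarithm, and then Girsanov's theorem. \qed

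\noindent{\bf Comment: } The corollary applies, for example, when the hidden Wiener process is shifted in a Cameron--Martin direction and only $Z$ is observed. It does not apply to the continuously observed model $at+Z_t$, whose laws are mutually singular \cite{CKM}. Theorem \ref{thm2} does not assert that $\widehat Z$ is Gaussian, nor that it generates $(\F_t)$. We also have no closed formula for $\widehat Z$. Lemma \ref{conv} expresses it as a limit of ratios of finite-dimensional Gaussian integrals.

\section*{Appendix: Construction and convergence of the discrete model}

\noindent{\bf Proof of Lemma \ref{lattice}: }
We have $\E\phi(\psi_i)^2=c_\psi r^{-D}$ with $c_\psi>0$. Because of the vanishing moments, $\E\phi(\psi_i)\phi(\psi_j)=|x_i-x_j|^{-D}+O(N^{-30})$ for $i\ne j$. Define
\[
\mathsf c(k)=\frac1{\Gamma(D)}\int_0^{u_N}e^{-u|k|/N}u^{D-1}du,
\]
where $u_N\asymp1/r$ is chosen so that $\mathsf c(0)=c_\psi r^{-D}+N^{-10}$. For $k\ne0$, $\mathsf c(k)$ is smaller than $|k/N|^{-D}$, and the difference is $O(N^{-30})$. The Fourier series of $\mathsf c$ is
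\[
\hat{\mathsf c}(\omega)=\frac1{\Gamma(D)}\int_0^{u_N}\frac{\sinh(u/N)}{\cosh(u/N)-\cos\omega}\,u^{D-1}du .
\]
For $0<\omega\le\pi$ it lies between $cN^D\omega^{-H}$ and $C(N^D\omega^{-H}+r^{-D})$.

As a function of $x=1-\cos\omega$, $\hat{\mathsf c}$ is a Stieltjes function that is infinite at $0$. Its reciprocal is therefore a complete Bernstein function vanishing at $0$, that is, a positive mixture of $x$ and of the functions $x/(x+a)$, $a>0$ \cite[Chapters 6 and 7]{SSV}. Now $a/(x+a)$ is the characteristic function of a two-sided geometric law. It follows that
\[
1/\hat{\mathsf c}(\omega)=\sum_{k\ne0}J(k)(1-\cos k\omega),
\]
with $J\ge0$ even and nonincreasing in $|k|$.

Monotonicity gives $kJ(k)\le C/\hat{\mathsf c}(\pi/k)$ for $k\ge1$, which is the upper bound in (c). At $\omega=a/N$ the sum is at least $ca^H/N$. The terms with $|k|\le N$ contribute at most $Ca^2/N$, and those with $|k|>RN$ at most $CR^{-H}/N$. Taking $a$ small and then $R$ large gives $J(N)\ge cN^{-2}$, and hence the lower bound.

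Thus $\mathsf c$ is the Green function of the random walk with jump rates $J$. The inverse of the matrix in (c) is the Green function of this walk killed outside $\Lambda$, and it increases to $\mathsf c$ as $\Lambda\uparrow\mathbb Z$. This gives (b). Choose $\Lambda$ so that the difference is at most $N^{-30}$ on $[-N^2,N^2]$. On these sites the required covariance matrix equals that of $(\phi(\psi_i))$, plus $N^{-10}$ times the identity, plus entries of size $O(N^{-30})$. The added matrix is positive definite. So we can define $\xi_i$ there by adding an independent Gaussian vector to $(\phi(\psi_i))$, which gives (a). The other coordinates are drawn from their conditional law. \qed

\noindent{\bf Proof of Lemma \ref{conv}: }
For (a), expand the second moments and use Lemma \ref{lattice}(a,b) together with $|\int\psi_i(x)|x-y|^{-D}dx|\le C|x_i-y|^{-D}$. The off-diagonal terms are convergent Riemann sums, since $2D<1$. The diagonal terms are $O(N^{-1}r^{-2D})=o(1)$. Hypercontractivity gives convergence in every $L^p$.

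For (b), by contraction we may take $Y_N=Y$, and it suffices to prove convergence in $L^1$. We treat separately the cases where $Y$ is $\F_O$-measurable and where $\E[Y|\F_O]=0$.

Put $X_i^0=\phi(\psi_i)^2-\E\phi(\psi_i)^2$ and $X'_i=Z(\psi_i)$. Multiplied by $N^{-q}$, the variables $X_i$, $X_i^0$ and $X'_i$ are $O(N^{-c})$ in every $L^p$, with $c>0$ fixed. We may therefore replace $\mathsf p(x)$ by $(1+x)/2$ in conditional means, with errors smaller than any power of $N$. As $q<\frac12$, part (a) shows that
\[
N^{q-1}\sum_{i\in I}(2\eta_i-1)\longrightarrow Z(1_I)\qquad\text{in }L^2 .
\]
So every $\F_O$-measurable variable is a limit in probability of $\G_O$-measurable ones. This settles the first case.

For the second case, draw labels $\eta'_i$ using $X'_i$ in place of $X_i$, and keep only the $O(N)$ sites that generate $\G_O$. These labels are functions of $\F_O$-measurable variables and of independent uniforms. Thus $\E[Yg(\eta')]=0$ for every $g$. It suffices to prove that, for every integrable functional $Y$ of $W$,
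\begin{equation}\label{tv}
\sup_{|g|\le1}\big|\E[Yg(\eta)]-\E[Yg(\eta')]\big|\longrightarrow0 .
\end{equation}
By density we may take $Y=e^{\phi(f)}/\E e^{\phi(f)}$ with $f\in C_c^\infty$. Under $Y\pr$ the noise is shifted by a smooth function with bounded derivatives. By Lemma \ref{lattice}(a) we may also draw $\eta$ using $X^0_i$.

Write $|x|^{-D}=c\int_0^\infty\mathsf k(x/u)u^{-1-D}du$, where $\mathsf k\ge0$ is smooth, positive definite and supported in $[-1,1]$. Split the integral at $u=1/(2N)$. The shifted noise is then, in law, the sum of a centered field with range of dependence $1/(2N)$ and an independent smooth process $h$, with $\|h^{(j)}(x)\|_4\le C_jN^{j+D/2}$.

Given $h$, each of the two families of labels consists of independent variables. Up to subtracting its mean under the unshifted law,
\[
\E[X'_i-X_i^0\,|\,h]=\int\psi_ih^2-\Big(\int\psi_ih\Big)^2 .
\]
By the vanishing moments, this is $O(r^mN^{m+D})=O(N^{-30})$ in $L^1$, and so is that mean. The total variation distance between two products of Bernoulli laws is at most the sum of the absolute differences of their parameters. This proves (\ref{tv}). \qed

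\end{document}
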